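# A Short Proof of the Charging Delay Guarantee for Wireless Rechargeable Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile reader must charge $N$ sensor nodes in the plane to an energy threshold, and the power received at distance $d$ is $\alpha/(d+\beta)^2$. Fu, Cheng, Gu, Chen and He approximate the minimum total stop duration within a factor $(1+\theta)/(1-\varepsilon)$, using a linear program whose number of variables they estimate as $\mathcal O((N/\varepsilon)^2)$. Their analysis uses a smallest enclosing disk and an arrangement of circles. In this paper, we obtain the same guarantee from square grids by a two-case argument. A stop near some node is rounded to a grid point, and the duration of any other stop is shared equally among the nodes. The proof allows any number of stops, uses no cited result, and needs at most $49(N/\varepsilon)^2$ variables regardless of the size of the field. A separate short argument reduces this number to $25N/\varepsilon^2$.

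## I. INTRODUCTION

A wirelessly powered sensor node cannot start working until it has stored enough energy. When one mobile reader serves a whole network, each stop charges all nodes at once, at rates that fall with distance. Choosing the stops and their durations is therefore a linear program (LP) with one variable for every point of the plane. The difficulty is to keep only a few of these variables without losing much.

Fu et al. [1] confine the reader to the smallest disk containing the nodes. They draw circles around each node at geometrically decreasing power levels, and keep one variable for each resulting region. A final step merges stops within a tolerance $\theta$. Their main result is the ratio $(1+\theta)/(1-\varepsilon)$ with complexity $\mathcal O((N/\varepsilon)^2)$, where the cost of the LP is measured by its number of variables. We use the same measure. The written proof in [1] treats a reader that stops once, and the general case is supported there by simulation.

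In this paper, we replace this geometry with one observation: *a stop farther than $\beta\sqrt N$ from every node is no better than visiting the $N$ nodes in turn*. It then suffices to place a uniform grid of $\mathcal O(N/\varepsilon^2)$ points around each node. Our contributions, under the charging model of [1], are the following.

- We prove the ratio and the bound on the number of variables together, for any number of stops (Theorem 1). The only geometric tools are coordinate rounding and the triangle inequality.
- The constant in our bound is absolute. The estimate in [1] suppresses a squared logarithm of the field size.
- We add two supplements, which Theorem 1 does not use. The first proves the multi-stop ratio for the region LP of [1] itself. The second shows that $25N/\varepsilon^2$ grid points suffice.

Section II fixes the model, and Section III contains the complete proof. Section IV compares it with earlier arguments. Section V reviews related work and Section VI concludes. The supplements are in the Appendix.

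## II. PRELIMINARIES

### A. Network Model

There are $N\ge1$ stationary nodes at arbitrary points $w_1,\dots,w_N\in\mathbb R^2$. Each must collect energy at least $\delta>0$. As in [1], the reader may stop anywhere in the plane, including at a node, and travel time is not counted.

### B. Energy Charging Model

A reader at $q$ delivers to node $i$ the power

$$P_i(q)=\frac{\alpha}{(\|q-w_i\|+\beta)^2},\tag{1}$$

where $\alpha,\beta>0$ and $\|\cdot\|$ is the Euclidean norm. This is the model of He et al. [2], in the form used in [1].

## III. MAIN DESIGN

### A. Problem Formulation

A *schedule* is a finite or countable list of stops $q_j\in\mathbb R^2$ with durations $t_j\ge0$. Its *delay* is $\sum_j t_j$, and it is *feasible* if

$$\sum_j P_i(q_j)\,t_j\ge\delta\qquad(1\le i\le N).\tag{2}$$

Let $T_{opt}$ be the infimum of the delays of feasible schedules. Restricting the stops to a finite nonempty set $Q$ gives the LP

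$$T(Q)=\min\Big\{\sum_{c\in Q}x_c\ :\ x\ge0,\ \ \sum_{c\in Q}P_i(c)\,x_c\ge\delta\ \text{ for all } i\Big\}.\tag{3}$$

All powers are positive, so this LP is feasible and $T_{opt}$ is finite. Given $0<\varepsilon<1$, we want a small set $Q$ with $T(Q)\le T_{opt}/(1-\varepsilon)$.

### B. Rounding Stops Near a Node

Put $h=\varepsilon\beta/2$. For a positive integer $m$, place a square grid of spacing $h$ around each node:

$$Q_m=\{\,w_k+h\,(a,b)\ :\ 1\le k\le N,\ \ a,b\in\{-m,\dots,m\}\,\}.\tag{4}$$

This set contains the nodes and has at most $N(2m+1)^2$ points.

**Lemma 1:** If $q$ is within distance $mh$ of some node, then some $c\in Q_m$ satisfies $P_i(c)\ge(1-\varepsilon)P_i(q)$ for every $i$.

*Proof:* Let $\|q-w_k\|\le mh$. Rounding both coordinates of $(q-w_k)/h$ to nearest integers gives a point $c\in Q_m$ with $\|c-q\|\le h$. For every $i$,

$$\|c-w_i\|+\beta\ \le\ \|q-w_i\|+\beta+\frac{\varepsilon\beta}{2}\ \le\ \Big(1+\frac\varepsilon2\Big)\big(\|q-w_i\|+\beta\big).$$

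Hence $P_i(c)/P_i(q)\ge(1+\varepsilon/2)^{-2}\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. ■

### C. Splitting Stops Far from All Nodes

**Lemma 2:** Suppose $q$ is farther than $\beta\sqrt N$ from every node. Replace a stop of duration $t$ at $q$ by a stop of duration $t/N$ at each node. Then no node loses energy.

*Proof:* Node $i$ received at most $t\alpha/(N\beta^2)$ from $q$. It receives exactly $(t/N)\,\alpha/\beta^2$ from the new stop at $w_i$ alone. ■

### D. Merging Stop Locations

We keep the merging step of [1]. It proposes a subset $Q'$ of the stops used by an optimal solution of Eq. 3, and accepts it only if

$$T(Q')\le(1+\theta)\,T(Q).\tag{5}$$

The unmerged set of stops passes this test, so an accepted set always exists. In [1] the proposals come from clustering, but the guarantee does not depend on how they are chosen.

### E. Putting the Steps Together

The design has three steps:

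1. List $Q=Q_m$ for $m=\lceil2\sqrt N/\varepsilon\rceil$.
2. Solve Eq. 3.
3. Merge stops subject to Eq. 5.

**Theorem 1:** Under Eq. 1, for every deployment, every $0<\varepsilon<1$ and every $\theta\ge0$,

$$|Q|\le49\,(N/\varepsilon)^2\qquad\text{and}\qquad T(Q)\le\frac{T_{opt}}{1-\varepsilon}.$$

The merged schedule is feasible and has delay at most $\frac{1+\theta}{1-\varepsilon}\,T_{opt}$.

*Proof:* Since $2m+1\le4\sqrt N/\varepsilon+3\le7\sqrt N/\varepsilon$, we have $|Q|\le49(N/\varepsilon)^2$.

Take any feasible schedule with finite delay $T$. Move each stop within distance $\beta\sqrt N\le mh$ of a node as in Lemma 1, and split every other stop as in Lemma 2. All stops now lie in $Q$, the delay is still $T$, and every node receives at least $(1-\varepsilon)\delta$.

Add up the durations at each point of $Q$ and divide them by $1-\varepsilon$. The result is feasible for Eq. 3, so $T(Q)\le T/(1-\varepsilon)$. Taking the infimum over schedules proves the second inequality. The merged schedule solves Eq. 3 on $Q'$, so it is feasible, and Eq. 5 bounds its delay. ■

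## IV. EVALUATION

Our comparison is analytical. Let $R$ be the radius of the smallest disk containing the nodes.

### A. Baseline Arguments

The first baseline is [1]. By Eq. 12 of that paper, it draws up to $\lceil2\ln(1+2R/\beta)/\ln(1+\varepsilon)\rceil$ circles per node. It then cites the bound $Z^2-Z+2$ on the number of regions formed by $Z$ circles.

The second baseline is one uniform grid over the whole field, as used by Rao et al. [3] for a related charging problem. This is the simplest earlier discretization known to us. Its size is quadratic in $R/\beta$, so it does not recover the bound of [1] for widely spread nodes.

### B. Comparison

| Argument | Ingredients | Number of LP variables |
|---|---|---|
| Circles [1] | Enclosing disk, power ranges, geometric levels, region count, rounded power vectors | $\mathcal O\big((N/\varepsilon)^2\log^2(2+R/\beta)\big)$ |
| Whole-field grid, as in [3] | Confinement to a bounded field, rounding | $\mathcal O\big(1+R^2/(\beta\varepsilon)^2\big)$ |
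| Section III | Rounding, equal splitting | At most $49(N/\varepsilon)^2$ |

These are worst-case bounds. On a small, dense field, either baseline may use fewer variables than Theorem 1.

### C. Insights

Both baselines replace each stop by a single representative, so they must supply representatives throughout the field, even where it is empty. Allowing a stop to split removes this need. Lemma 2 thus replaces both the confinement argument and the geometric power levels. The count becomes a product: $N$ grids, each with $\mathcal O(\sqrt N/\varepsilon)$ points per side.

## V. RELATED WORK

Earlier discretizations fall into two groups. The first uses geometric levels. Shi and Hou [4] combined an enclosing disk with concentric circles for base station placement, and Fu et al. [1] used this approach for charging delay. The problem, the target guarantee and the merging test all come from [1]. Our comparison is with that conference paper, and we have not examined the proofs in its journal version [5]. Ernestus et al. [6] use geometric levels for illumination with fading. Appendix A uses the same scaling argument as their Lemma 4.

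The second group uses uniform grids. Our Lemma 1 is essentially Lemma 1 of Rao et al. [3], and we claim no novelty for it. What we add is the splitting step, which gives a uniform grid a size independent of the field. We have not seen it used for this problem. It is related in spirit to the familiar practice of bounding the range of coefficients in a positive LP, as in Luby and Nisan [7].

Appendix B combines LP duality with the classical maximum principle. Sub- and superharmonicity are also used to locate optimal sources in polarization problems; see Hardin, Petrache and Saff [8].

## VI. CONCLUSION

We proved the $(1+\theta)/(1-\varepsilon)$ guarantee with $\mathcal O((N/\varepsilon)^2)$ LP variables under the charging model of [1]. The proof rounds near stops, splits far stops, and rescales the durations. It holds for every deployment and any number of stops.

## APPENDIX

### A. Approximation Ratio of the Region LP

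Moving stops and rescaling also proves the ratio for the original design of [1]. Here the power may be any positive nonincreasing function of distance.

Let $C$ be a closed disk containing the nodes. Suppose it is divided into finitely many regions $C_s$, with numbers $E_{s,i}$ such that

$$E_{s,i}\le P_i(q)\le(1+\varepsilon)E_{s,i}\qquad(q\in C_s,\ 1\le i\le N).\tag{6}$$

The regions of [1] satisfy this by definition: consecutive circles around a node mark powers in ratio $1+\varepsilon$, and $E_{s,i}$ is the lower of the two. The region LP minimizes $\sum_s x_s$ subject to $x\ge0$ and $\sum_sE_{s,i}x_s\ge\delta$ for all $i$.

**Theorem 2:** Under these assumptions, for $0<\varepsilon<1$, the region LP yields a feasible schedule of delay at most $(1+\varepsilon)T_{opt}\le T_{opt}/(1-\varepsilon)$.

*Proof:* By the left inequality of Eq. 6, any solution $x$ gives a feasible schedule: stop for time $x_s$ at any point of $C_s$.

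Conversely, take a feasible schedule and move each stop $q$ to its nearest point $p$ in $C$. Since $(q-p)\cdot(w_i-p)\le0$, we have $\|p-w_i\|\le\|q-w_i\|$, so the schedule stays feasible. Let $x_s$ be $1+\varepsilon$ times the time now spent in $C_s$. By the right inequality of Eq. 6, $x$ is feasible for the region LP. Take the infimum over schedules. ■

This conversion does not increase the number of stops. It therefore also proves the one-stop statement in the appendix of [1].

### B. Approximation Ratio with Smaller Grids

**Theorem 3:** Under Eq. 1, let $0<\varepsilon<1$ and $m=\lceil1/\varepsilon\rceil$. Then $|Q_m|\le25N/\varepsilon^2$ and $T(Q_m)\le T_{opt}/(1-\varepsilon)$.

*Proof:* The count follows from $2m+1\le5/\varepsilon$. By strong duality for the finite LP in Eq. 3, there are $y_i\ge0$ such that $\delta\sum_iy_i=T(Q_m)>0$ and the function $F=\sum_iy_iP_i$ is at most $1$ on $Q_m$. This function is positive and continuous, and it tends to zero at infinity. It therefore attains its maximum over the plane at some point $q^*$.

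At distance $d>0$ from $w_i$, the Laplacian of $P_i$ is

$$\Delta P_i=\frac{6\alpha}{(d+\beta)^4}-\frac{2\alpha}{d(d+\beta)^3}=\frac{2\alpha(2d-\beta)}{d(d+\beta)^4}.$$

If $q^*$ were farther than $\beta/2$ from every node, then $F$ would be smooth near $q^*$ with $\Delta F(q^*)>0$. This is impossible at a maximum. So $q^*$ is within $\beta/2\le mh$ of a node, and Lemma 1 gives $c\in Q_m$ with $(1-\varepsilon)F(q^*)\le F(c)\le1$.

For any feasible schedule, Eq. 2 now gives

$$T(Q_m)=\delta\sum_iy_i\le\sum_jF(q_j)\,t_j\le\frac1{1-\varepsilon}\sum_jt_j.$$

Take the infimum over schedules. ■

*Remark on running time.* Neither the region count of [1] nor Theorem 1 includes the time spent inside the LP solver. With Theorem 3, the whole constraint matrix has at most $25(N/\varepsilon)^2$ entries. For a covering LP with $n$ nonzero entries, $r$ rows and $k$ columns, the algorithm of [9] finds, with high probability, a feasible $(1+\eta)$-approximate solution in time $\mathcal O(n+(r+k)\eta^{-2}\log n)$.

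Apply both results with parameter $\varepsilon/2$, and note that $(1+\varepsilon/2)/(1-\varepsilon/2)\le1/(1-\varepsilon)$. With unit-cost arithmetic and square roots, we obtain with high probability an unmerged schedule of ratio $1/(1-\varepsilon)$ in time $\mathcal O\big((N/\varepsilon)^2+N\varepsilon^{-4}\log(2N/\varepsilon)\big)$.
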